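# Lower bounds for functional fixed-design regression with long memory errors whose correlations change sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the model $Y=r(x)+\varepsilon$ with a functional fixed design and stationary errors whose autocovariances satisfy $|\rho(k)|\sim Ck^{-\gamma}$. Benhenni, Hajj Hassan and Su bounded the variance of a local polynomial estimator by a multiple of $N^{-\gamma}$, where $N$ is the number of curves in the smoothing ball. We ask whether sign changes of $\rho$ allow a better bound on all regular designs. For Gaussian errors with $\rho(k)\to0$, the best variance term that any estimator can guarantee is shown to be, up to constants, the largest variance of a mean of $N$ errors. If $\gamma<1/4$, this has order $N^{-\gamma}$ whatever the signs, so no such error process admits an improvement. The lower bound persists if the sequence $k^\gamma\rho(k)$ merely has a positive limiting mean square and kurtosis below 3. In that form, both 1/4 and 3 are best possible. Under the original condition, the independent-error rate is attainable for some Gaussian process if and only if $\gamma>1/2$, and the best exponent for $1/4\le\gamma\le1/2$ is left open.

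*Keywords:* Fourier restriction, Functional fixed-design data, Local polynomial estimation, Long memory, Minimax lower bound, Spectral measure.

## 1. Introduction

Regression of a scalar response on a curve is a basic problem of functional data analysis; see the books [9, 19]. When the curves are chosen by an experimenter and the responses are recorded in sequence, the errors are often correlated. The curves close to a given one may then have been observed at any set of times, so a useful variance bound has to hold for all such sets.

For a real covariate, the effect of long memory [4] is well understood. Optimal rates on equispaced designs were obtained in [8, 13, 25], for errors with eventually positive autocovariances or a spectral pole at the origin. Random designs are treated in [26], and best linear estimation of a constant mean in [11]. It is also known that the time and frequency domain definitions of long memory are not equivalent in general [12].

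For a functional covariate and independent data, lower bounds are given in [17] and local polynomial estimators are studied in [15]. Fixed functional designs with correlated errors were considered in [3]. Benhenni, Hajj Hassan and Su [2] extended that work to a polynomial fit of degree $p$ in the distance to the target curve. They define long memory through the modulus of the autocovariance,

$$|\rho(k)|\sim Ck^{-\gamma},\qquad k\to\infty, \tag{1}$$

with $C>0$ and $0<\gamma\le1$. For $\gamma<1$, their Corollary 3 bounds the mean squared error (MSE) for the $j$th derivative by a multiple of $h^{2(p+1-j)}+h^{-2j}N^{-\gamma}$, where $N$ curves lie within distance $h$ of the target. Its proof replaces each autocovariance by its modulus. Since (1) leaves the signs free, one might expect irregular signs to produce cancellation and a better rate.

This article shows that no such gain is possible when $\gamma<1/4$. We first identify the best variance term that an arbitrary estimator can guarantee over regular designs, for each Gaussian stationary error process with $\rho(k)\to0$. We then prove that it has order $N^{-\gamma}$ for every such process satisfying (1) with $\gamma<1/4$. A single design of parabolic curves exhibits this rate for all of them. The lower bound needs only two moments of the sequence $k^\gamma\rho(k)$, and examples show that both numerical constants in this general version are sharp. To our knowledge, earlier regression lower bounds do not cover arbitrary sign patterns.

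The closest results come from outside statistics. Jin, Milojević, Tomon and Zhang [14] proved that a graph on $n$ vertices with least eigenvalue at least $-n^\gamma$, $\gamma<1/4$, is close to a disjoint union of cliques; see also [1, 27], and [7] for the extremal example. From [14] and from work on Chowla's cosine problem [22] we borrow the idea of exploiting positivity in a convolution identity for Fourier coefficients. Those arguments concern Boolean matrices and functions, whereas our moduli vary with the lag and are controlled only on average. The constant 3 has the same origin as in Sidel'nikov's inequality [23]. Our upper bounds on variances are Fourier restriction estimates in the sense of [16, 18].

Section 2 describes the model, and Section 3 states the main results. Section 4 constructs error processes with faster rates, and Section 5 treats the parabolic design. Section 6 lists what remains open. All proofs are in the Appendix.

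## 2. Estimation of the regression operator on an arbitrary fixed design

Let $H$ be an infinite-dimensional real Hilbert space and fix $x\in H$. We observe

$$Y_i=r(x_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\},$$

where $x_1,\dots,x_n\in H$ are nonrandom. The process $(\varepsilon_i)_{i\in\mathbb Z}$ is real, centered and second order stationary. Throughout, its autocovariance satisfies $\rho(0)=1$ and $\rho(k)\to0$.

Fix integers $0\le j\le p$. Let $\mathcal R_p$ be the class of operators $r$ for which there are numbers $r_0(x),\dots,r_p(x)$ with

$$\Big|r(y)-\sum_{\ell=0}^p\frac{r_\ell(x)}{\ell!}\|y-x\|^\ell\Big|\le\|y-x\|^{p+1},\qquad y\in H. \tag{2}$$

The bias calculation of [2] rests on such an expansion. We take it as an assumption, because for $p\ge1$ it does not follow from Fréchet differentiability. Along a half-line issuing from $x$, it is Taylor's formula.

Let $K$ be a kernel supported on $[0,1]$ and bounded there between two positive constants. Put $d_i=\|x_i-x\|$. The estimator of [2] is $\widehat r_j(x)=j!\,\widehat\beta_j$, where $\widehat\beta_0,\dots,\widehat\beta_p$ minimize

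$$\sum_{i=1}^n\Big(Y_i-\sum_{\ell=0}^p\beta_\ell d_i^\ell\Big)^2K(d_i/h).$$

Let $N$ be the number of indices with $d_i\le h$, written $n\varphi_0(h)$ in [2], and let $\mathbf u(t)=(1,t,\dots,t^p)^\top$. We call the design and bandwidth *$\delta$-regular* if the smallest eigenvalue of

$$N^{-1}\sum_{d_i\le h}\mathbf u(d_i/h)\mathbf u(d_i/h)^\top$$

is at least $\delta>0$. This is a finite-sample form of the invertibility of the limiting moment matrix used in [2].

## 3. Asymptotic performance

### 3.1. Notations and assumptions

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $F$ be the spectral measure on $\mathbb R/\mathbb Z$, so that $\rho(k)=\int e(k\omega)\,dF(\omega)$. The letters $c,c',C'$ denote positive constants that may change from line to line. The notation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

The largest variance of a mean of $N$ errors is

$$v(N)=\sup_{I\subset\mathbb Z,\ |I|=N}\operatorname{var}\Big(\frac1N\sum_{i\in I}\varepsilon_i\Big)=\sup_{|I|=N}\frac1{N^2}\int\Big|\sum_{i\in I}e(i\omega)\Big|^2dF(\omega).$$

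A positive sequence $w(N)$ is an *attainable variance term* if, for each $\delta>0$, there is a constant $A$ such that every $\delta$-regular design and bandwidth admit an estimator $T$ with

$$\sup_{r\in\mathcal R_p}\mathrm E\{T-r_j(x)\}^2\le A\{h^{2(p+1-j)}+h^{-2j}w(N)\}.$$

The estimator may be nonlinear, may use all $n$ observations and may depend on $\rho$.

We also use a weaker form of (1). Put $z(k)=k^\gamma\rho(k)$ and suppose that

$$\frac1M\sum_{k=1}^Mz^2(k)\to\mu_2\in(0,\infty),\qquad \mu_4=\limsup_{M\to\infty}\frac1M\sum_{k=1}^Mz^4(k)<\infty. \tag{3}$$

We call $\mathcal K=\mu_4/\mu_2^2$ the *kurtosis of the autocovariances*. It is unrelated to the kurtosis of the errors themselves. Condition (1) implies (3) with $\mathcal K=1$. If $z(k)=C\cos(2\pi\vartheta_k)+o(1)$ with phases $\vartheta_k$ equidistributed modulo 1, then (3) holds with $\mathcal K=3/2$.

### 3.2. Asymptotic results

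The first result reduces the statistical question to the study of $v$.

**Theorem 1.** (a) *For every $\delta$-regular design and bandwidth,*

$$\sup_{r\in\mathcal R_p}\operatorname{MSE}\{\widehat r_j(x)\}\le C'\{h^{2(p+1-j)}+h^{-2j}v(N)\},$$

*where $C'$ depends only on $p$, $K$ and $\delta$.*

(b) *Let the errors be Gaussian. There is $\delta_p>0$ with the following property. For every $A>0$ there is $c_A>0$ such that, for every $N\ge p+1$, some $\delta_p$-regular design and bandwidth, with $N$ curves in the ball and $h^{2(p+1)}\asymp v(N)$, satisfy*

$$\inf_T\sup_{r\in\mathcal R_p}\mathrm E\{T-r_j(x)\}^2\ge Ah^{2(p+1-j)}+c_Ah^{-2j}v(N).$$

Since $A$ is arbitrary, the loss in (b) cannot be absorbed by the bias term.

**Remark 1.** For $j=0$, the proof of (b) uses only infinitely Fréchet differentiable operators that are constant near $x$ and satisfy $\|D^{p+1}r\|\le1$. The lower bound therefore also holds under ordinary smoothness.

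**Corollary 1.** *For Gaussian errors, $w$ is attainable if and only if $v(N)=O\{w(N)\}$. In particular, $1/N$ is attainable if and only if the errors have a bounded spectral density.*

The second statement gives the exact range of validity of the short memory rate in [2, Corollary 4]. Our main lower bound is part (b) of the next theorem.

**Theorem 2.** (a) *For every error process,*

$$v(N)\ge\frac1{32N}\sum_{|k|\le N/2}\rho^2(k).$$

*In particular, (3) implies $v(N)\ge cN^{-\min(1,2\gamma)}$.*

(b) *If (3) holds with $0<\gamma<1/4$ and $\mathcal K<3$, then $v(N)\ge cN^{-\gamma}$.*

Under (1), the frequency responsible for this loss can be located.

**Theorem 3.** *Assume (1) with $0<\gamma<1/4$. There is $\omega_0\in\{0,1/2\}$ such that*

$$F([\omega_0-t,\omega_0+t])\asymp t^\gamma,\qquad t\downarrow0.$$

*Moreover, $\rho(k)\rho(k+1)$ has the sign $e(\omega_0)\in\{1,-1\}$ for all $k$ outside a set of density zero.*

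Thus, for $\gamma<1/4$, positive definiteness rules out irregular signs in (1).

**Corollary 2.** *Consider Gaussian errors satisfying (1).*

(a) *If $\gamma<1/4$, then for every such process $w$ is attainable if and only if $N^{-\gamma}=O\{w(N)\}$.*

(b) *The term $1/N$ is attainable for some such process if and only if $\gamma>1/2$.*

## 4. Examples of error processes

Each process below is Gaussian and has a spectral density. By Theorem 1(a), the estimator of [2] achieves the stated variance term without modification.

### 4.1. Difference sets and the exponent 1/4

**Proposition 1.** *For every $\gamma\in(1/4,1/2)$ there is an error process satisfying (3) with $\mathcal K<3$ and $\rho(k)=O(k^{-\gamma})$, for which $v(N)\le2\sqrt2\,N^{-1/2}$.*

Theorem 2(b) therefore fails for every $\gamma\in(1/4,1/2)$. Within the class $\mathcal K<3$, the best exponent jumps from 1/4 to 1/2 as $\gamma$ crosses 1/4.

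### 4.2. Random frequencies and the kurtosis 3

**Proposition 2.** *For every $\gamma\in(0,1/2]$ there is an error process satisfying (3) with $\mathcal K=3$, for which $v(N)=O(N^{-2\gamma}\log^9N)$.*

Hence the strict inequality $\mathcal K<3$ is needed in Theorem 2(b), and the exponent in Theorem 2(a) is sharp. Measures with near-optimal restriction estimates were constructed by Łaba and Wang [16], using [5]. Proposition 2 is a variant of their result in which the kurtosis is also controlled.

### 4.3. Rudin–Shapiro signs

**Proposition 3.** *For $1/2<\gamma\le\kappa\le1$ there is an error process satisfying (1) with $v(N)\asymp N^{-\kappa}$.*

This is a direct use of the classical construction in [21]. It shows that long memory in the sense of (1) need not slow the estimator down. Table 1 collects the results.

**Table 1.** Supremum of the exponents $\kappa$ such that $N^{-\kappa}$ is attainable for some Gaussian process in the class.

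| Range | Condition (1) | (3) with $\mathcal K<3$ | (3) with $\mathcal K\le3$ |
|---|---|---|---|
| $0<\gamma<1/4$ | $\gamma$ | $\gamma$ | $2\gamma$ |
| $1/4<\gamma<1/2$ | in $[\gamma,2\gamma]$ | in $[1/2,2\gamma]$ | $2\gamma$ |
| $1/2<\gamma\le1$ | $1$ | $1$ | $1$ |

## 5. Application to parabolic curves

The design in Theorem 1(b) depends on the error process. Under (1) with $\gamma<1/4$, one design serves for all processes.

Take $H=L^2[0,1]$, $x=0$ and the unit vector $\phi(t)=\sqrt5\,t^2$. As in the first simulation of [2], the curves are multiples of this parabola. We set

$$x_i=(i/n)\phi\quad(i\text{ even}),\qquad x_i=(2+i/n)\phi\quad(i\text{ odd}).$$

Separating the two parities handles both values of $\omega_0$ in Theorem 3. Let $\mathcal C_p$ consist of the $p+1$ times continuously Fréchet differentiable operators whose derivatives of orders $0,\dots,p+1$ have norm at most 1.

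**Theorem 4.** *For this design and every Gaussian error process satisfying (1) with $0<\gamma<1/4$,*

$$\inf_T\sup_{r\in\mathcal C_p}\mathrm E\{T-D^jr(0)[\phi,\dots,\phi]\}^2\asymp n^{-2\gamma(p+1-j)/(2p+2+\gamma)}.$$

*The estimator $\widehat r_j(0)$ with $h=n^{-\gamma/(2p+2+\gamma)}$ attains this rate.*

This is the classical long memory rate [8, 13]. Here it holds without any assumption on the signs of $\rho$, and without assuming a spectral density.

## 6. Further comments

Under (1) itself, we have not determined the best exponent for $1/4\le\gamma\le1/2$; it lies between $\gamma$ and $2\gamma$. The process of Proposition 1 satisfies (3) but not (1). It shows that an extension of Corollary 2(a) beyond 1/4 would need more than the inequality $\mathcal K<3$. The endpoint $\gamma=1/4$ of Theorem 2(b) is also open.

The risk lower bounds assume Gaussian errors, whereas Theorems 1(a), 2 and 3 use second moments only. Finally, attainability is a guarantee over all regular designs, and a particular order of observation may give a smaller variance.

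## Appendix

Put $V(N)=N^2v(N)$ and

$$f_N(\omega)=\frac1N\mathrm E\Big|\sum_{i=1}^Ne(-i\omega)\varepsilon_i\Big|^2=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\rho(k)e(-k\omega).$$

**Lemma 1.** (i) *$V$ is increasing, $V(N)\ge N$, and $V(m)\le2mV(N)/N$ for $m\le N$.*

(ii) *If $|I|\le N$ and $y_i\in[-1,1]$, then $\operatorname{var}(\sum_{i\in I}y_i\varepsilon_i)\le4V(N)$.*

(iii) *$0\le f_N\le8Nv(N)$.*

(iv) *If $\rho(k)=O(k^{-\gamma})$ with $0<\gamma<1$, then $v(N)=O(N^{-\gamma})$.*

**Proof.** Translate one of two finite sets to infinity. Since $\rho(k)\to0$, this gives $V(N+N')\ge V(N)+V(N')$. Part (i) follows from $V(1)=1$ and $\lfloor N/m\rfloor\ge N/(2m)$.

In (ii), the variance is convex in $(y_i)$, so we may take $y_i=\pm1$. The sum is then a difference of two sums with variances at most $V(N)$. Applying (ii) to real and imaginary parts gives (iii).

Part (iv) is the calculation of [2]: for $i\in I$ and $|I|=N$, we have $\sum_{i'\in I}|\rho(i-i')|\le1+C'\sum_{k\le N}k^{-\gamma}$. $\square$

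The next lemma is a standard two-point bound; compare [6]. The subscript on $\mathrm E$ indicates the regression operator.

**Lemma 2.** *Let $Z$ be centered and jointly Gaussian with the errors, with $\mathrm EZ^2\le1$. Suppose that $r(x_i)=\mathrm E(Z\varepsilon_i)$ for all $i\le n$. Then, for every estimator $T$ and every real $\Delta$,*

$$\max\{\mathrm E_0T^2,\ \mathrm E_r(T-\Delta)^2\}\ge\Delta^2/8.$$

**Proof.** The density $\Lambda=\exp(Z-\mathrm EZ^2/2)$ shifts the mean of each $\varepsilon_i$ by $\mathrm E(Z\varepsilon_i)$ and preserves covariances. Also $\mathrm E\Lambda^2\le\exp(1)$. Hence $|\mathrm E_rT|=|\mathrm E_0(T\Lambda)|\le1.65(\mathrm E_0T^2)^{1/2}$. Now use $|\Delta|\le|\mathrm E_rT-\Delta|+|\mathrm E_rT|$ and $2.65^2<8$. $\square$

**Proof of Theorem 1.** (a) The matrix $\mathbf M=N^{-1}\sum_iK(d_i/h)\mathbf u(d_i/h)\mathbf u(d_i/h)^\top$ has smallest eigenvalue at least $\delta\inf_{[0,1]}K$. The weight of $Y_i$ in $\widehat r_j(x)$ is $j!(Nh^j)^{-1}K(d_i/h)$ times the coordinate of index $j$ of $\mathbf M^{-1}\mathbf u(d_i/h)$. It vanishes outside the ball and is at most $C'/(Nh^j)$ in modulus.

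The fit reproduces polynomials of degree $p$ in the distance, so (2) bounds the bias by $C'h^{p+1-j}$. Lemma 1(ii) bounds the variance by $C'h^{-2j}v(N)$.

(b) *Step 1: many errors have almost the same covariance with one variable.* Let $m$ be a positive integer, to be chosen later. Put $N'=256mN$ and $\sigma^2=v(N')$. Choose a set $I$ of size $N'$ such that $\sum_I\varepsilon_i$ has standard deviation at least $3N'\sigma/4$. Let $Z$ be this sum normalized to variance 1, and put $\theta_i=\mathrm E(Z\varepsilon_i)$ for $i\in\mathbb Z$.

Then $\sum_I\theta_i\ge3N'\sigma/4$. For nonempty $J\subset I$, Lemma 1(i) gives

$$\sum_{i\in J}\theta_i\le V(|J|)^{1/2}\le\sigma(2|J|N')^{1/2}.$$

For $J=\{i\in I:\theta_i>8\sigma\}$, this yields first $|J|\le N'/32$ and then $\sum_J\theta_i\le N'\sigma/4$. The indices of $I$ with $\theta_i<\sigma/4$ contribute at most $N'\sigma/4$. Hence at least $N'/32=8mN$ indices satisfy $\sigma/4\le\theta_i\le8\sigma$.

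Divide this interval into $8m$ equal parts. We obtain $\lambda\in[\sigma/4,8\sigma]$ and $N$ indices with $|\theta_i-\lambda|\le\sigma/m$. Since $\theta_i\to0$, infinitely many other indices satisfy $|\theta_i|\le\sigma/m$.

*Step 2: the design.* Let $t_\ell=\ell/(p+1)$. Put $\Pi=1$ if $j=0$, and

$$\Pi(t)=\prod_{\ell=1}^p\frac{t-t_\ell}{1-t_\ell}\qquad\text{if }j\ge1.$$

In both cases $\Pi^{(j)}(0)\ne0$, in the second because all roots are positive. By Step 1, there are disjoint sets $I_1,\dots,I_{p+1}$ of total size $N$, with sizes differing by at most one, such that

$$|\theta_i-\lambda\Pi(t_\ell)|\le\sigma/m,\qquad i\in I_\ell.$$

By stationarity, we may assume that these sets lie in $\{1,\dots,n\}$ for some $n$.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. Let $C_\chi$ bound the derivative of order $p+1$ of $y\mapsto\chi(\|y\|^2)$. Define $h$ by

$$(t_1h)^{p+1}=C_\chi\sigma/m.$$

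Put $d_i=t_\ell h$ for $i\in I_\ell$. For the remaining $i\le n$, put $d_i=R$, where $R>h$ is so large that $C_\chi\{1+\lambda|\Pi(R/h)|\}\le R^{p+1}$. Finally, let $x_i=x+d_i\phi_i$ with orthonormal $\phi_1,\dots,\phi_n$.

Each $I_\ell$ has at least $N/(2p+2)$ elements, and the vectors $\mathbf u(t_\ell)$ are linearly independent. The design is thus $\delta_p$-regular, with $\delta_p$ depending only on $p$.

*Step 3: the alternative.* Let

$$r(y)=\lambda\Pi(\|y-x\|/h)+\sum_{i=1}^n\{\theta_i-\lambda\Pi(d_i/h)\}\,\chi(\|y-x_i\|^2/d_i^2).$$

The closed balls with centers $x_i$ and radii $d_i/2$ are disjoint and do not contain $x$. By the choice of $h$ and $R$, and since $|\theta_i|\le1$, the derivative of order $p+1$ of the sum has norm at most 1. The sum vanishes near $x$, so Taylor's formula shows that $r\in\mathcal R_p$.

Moreover, $r(x_i)=\theta_i$ and $r_j(x)=\lambda\Pi^{(j)}(0)h^{-j}$. By Lemma 2, the minimax risk is at least $c\sigma^2h^{-2j}$, with $c$ independent of $m$.

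Since $\sigma=c'mh^{p+1}$, we can choose $m$ so that half of this bound exceeds $Ah^{2(p+1-j)}$. Lemma 1(i) and Minkowski's inequality give $v(N)/(512m)\le\sigma^2\le v(N)$. This controls the other half and shows that $h^{2(p+1)}\asymp v(N)$. $\square$

**Proof of Corollary 1.** Theorem 1(a) gives sufficiency. If $w$ is attainable with constant $A$ for $\delta=\delta_p$, Theorem 1(b) gives $Aw(N)\ge c_Av(N)$.

A bounded spectral density gives $V(N)=O(N)$ by Parseval's identity. Conversely, if $v(N)=O(1/N)$, the functions $f_N$ are uniformly bounded by Lemma 1(iii). The measures $f_N(\omega)\,d\omega$ converge weakly to $F$, so $F$ has a bounded density. $\square$

**Proof of Theorem 2.** (a) Since $\int f_N=1$, Lemma 1(iii) gives

$$8Nv(N)\ge\int f_N^2=\sum_{|k|<N}(1-|k|/N)^2\rho^2(k)\ge\frac14\sum_{|k|\le N/2}\rho^2(k).$$

The second claim follows from $\rho(0)=1$ and $\sum_{k=1}^M\rho^2(k)\ge M^{-2\gamma}\sum_{k=1}^Mz^2(k)$.

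(b) Work on $\mathbb Z_{2N}$, with $|\cdot|$ denoting the cyclic distance to zero. Put $g(k)=N^\gamma(1-|k|/N)\rho(k)$ for $-N<k\le N$. Its Fourier coefficients are

$$a_\ell=\frac1{2N}\sum_kg(k)e\Big(-\frac{k\ell}{2N}\Big)=\frac12N^{\gamma-1}f_N\Big(\frac\ell{2N}\Big),$$

so that

$$0\le a_\ell=a_{-\ell}\le4N^\gamma v(N). \tag{4}$$

The Fourier coefficients of $g^2$ are $b_m=\sum_\ell a_\ell a_{m-\ell}$, and $0\le b_m=b_{-m}\le b_0$.

*Step 1: limits of the coefficients $b_m$.* Let $W(t)=t^{-\gamma}(1-t)$, so that $g(k)=z(k)W(k/N)$ for $1\le k\le N$. Put

$$\beta_m=\int_0^1W^2(t)\cos(\pi mt)\,dt.$$

Since $\gamma<1/4$, Parseval's identity on $[-1,1]$ gives $\sum_{m\in\mathbb Z}\beta_m^2=\int_0^1W^4<\infty$.

For a function $\psi$ that is continuously differentiable on $(0,1]$ and vanishes at 1,

$$\frac1N\sum_{k=1}^Ny_k\psi(k/N)=\int_0^1\{-\psi'(t)\}\,\frac1N\sum_{1\le k\le Nt}y_k\,dt.$$

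For $y_k=z^2(k)$ or $z^4(k)$, the normalized inner sum is at most $C't$ by (3). Apply dominated convergence with $y_k=z^2(k)$ and $\psi(t)=W^2(t)\cos(\pi mt)$. Apply the reverse Fatou lemma with $y_k=z^4(k)$ and the decreasing function $\psi=W^4$. The terms with $k=0$ contribute at most $N^{4\gamma-1}\to0$. We obtain, for each fixed integer $m$,

$$b_m\to\mu_2\beta_m,\qquad \limsup_{N\to\infty}\sum_{m\in\mathbb Z_{2N}}b_m^2=\limsup_{N\to\infty}\frac1{2N}\sum_kg^4(k)\le\mu_4\sum_{m\in\mathbb Z}\beta_m^2. \tag{5}$$

*Step 2: three pairings.* Give each quadruple with $\ell_1+\ell_2+\ell_3+\ell_4=0$ the nonnegative weight $a_{\ell_1}a_{\ell_2}a_{\ell_3}a_{\ell_4}$. The total weight is $\sum_mb_m^2$.

Fix an integer $L<N$. For $s\in\{2,3,4\}$, let $E_s$ be the set of quadruples with $|\ell_1+\ell_s|\le L$. Each $E_s$ has weight $\sum_{|m|\le L}b_m^2$.

A quadruple in $E_2\cap E_3$ has the form $(\ell,m-\ell,m'-\ell,\ell-m-m')$ with $|m|,|m'|\le L$. This intersection therefore has weight at most $(2L+1)^2b_0\max_\ell a_\ell^2$. By symmetry, the same holds for the other two intersections. Bonferroni's inequality yields

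$$\sum_mb_m^2\ge3\sum_{|m|\le L}b_m^2-3(2L+1)^2b_0\max_\ell a_\ell^2. \tag{6}$$

Since $\mu_4<3\mu_2^2$, we can fix $L$ with $3\mu_2^2\sum_{|m|\le L}\beta_m^2>\mu_4\sum_m\beta_m^2$. Then (5) and (6) give $\liminf_N\max_\ell a_\ell>0$, and (4) completes the proof. $\square$

**Proof of Theorem 3.** Keep the preceding notation, and note that now $\mu_4=\mu_2^2$.

*Step 1: concentration of the coefficients.* Let $\nu$ be the symmetric probability measure on $\mathbb Z_{2N}$ with masses $a_\ell^2/b_0$. As $a_\ell\ge0$, we have $b_m^2\ge\sum_\ell a_\ell^2a_{m-\ell}^2$. Hence (5) gives

$$\limsup_{N\to\infty}\ (\nu\otimes\nu)\{|\ell+\ell'|>L\}\le\beta_0^{-2}\sum_{|m|>L}\beta_m^2.$$

Given $\eta\in(0,1/4)$, fix $L$ so that the right side is less than $\eta$. By symmetry, the same bound holds for $\ell-\ell'$. For large $N$ there is therefore an $\ell'$ such that the set

$$\{\ell:\ |\ell+\ell'|\le L,\ |\ell-\ell'|\le L\}$$

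has mass at least $1-2\eta$. Its elements satisfy $|2\ell|\le2L$, so each lies within $L$ of 0 or of $N$. Its diameter is at most $2L$, so only one of these cases occurs when $N$ is large.

Put $\omega_N=0$ if $\nu\{|\ell|<N/2\}>1/2$, and $\omega_N=1/2$ otherwise. We have shown that, for large $N$,

$$\nu\{|\ell-2N\omega_N|\le L\}\ge1-2\eta. \tag{7}$$

*Step 2: the signs.* Since $\eta$ is arbitrary, Parseval's identity and (7) give

$$\frac1{2N}\sum_k\{g(k+1)-e(\omega_N)g(k)\}^2=\sum_\ell a_\ell^2\Big|e\Big(\frac\ell{2N}\Big)-e(\omega_N)\Big|^2\to0.$$

By (1), each sufficiently large $k\le N/2$ with $e(\omega_N)\rho(k)\rho(k+1)\le0$ contributes at least $g^2(k)\ge C^2/8$ to the first sum. There are thus only $o(N)$ such lags. Comparing $N$ with $N+1$ shows that $\omega_N$ is eventually equal to a constant $\omega_0$. This proves the statement about signs.

*Step 3: the spectral mass.* We have $f_N=\Phi_N*F$, where $\Phi_N$ is the Fejér kernel. It satisfies $\Phi_N(t)\ge4N/\pi^2$ for $|t|\le1/(2N)$. By Lemma 1(iii) and (iv), every arc of length $1/N$ has mass $O(N^{-\gamma})$. This is the required upper bound.

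Take $\eta=1/8$ in (7). For large $N$, there is $\xi$ with $|\xi-\omega_0|\le L/(2N)$ and $f_N(\xi)\ge cN^{1-\gamma}$. For $|t|\le1/2$ we have $\Phi_N(t)\le\min\{N,1/(4Nt^2)\}$. Summing over arcs of length $1/N$, the frequencies farther than $L'/N$ from $\xi$ contribute at most $C'N^{1-\gamma}/L'$ to $f_N(\xi)$. For a sufficiently large fixed $L'$, it follows that

$$F\{|\omega-\omega_0|\le(L+L')/N\}\ge cN^{-\gamma}/2$$

for all large $N$. This gives the lower bound. $\square$

**Proof of Propositions 1 and 2.** Both processes are sums of independent components of finite range.

*Step 1: envelopes.* Let $B>1$, and let $P_m$ be positive integers with $P_m/B^m\to\infty$. For $m\ge1$ and $t\ge0$, put

$$w_m(t)=\{(t+B^m)^{-2\gamma}-(t+B^{m+1})^{-2\gamma}\}^{1/2}\,(1-t/P_m)_+.$$

The expression in braces equals $2\gamma\int_{B^m}^{B^{m+1}}(t+u)^{-2\gamma-1}du$, so it is decreasing and log-convex. Hence $w_m$ is a product of two nonnegative, decreasing, convex functions, and it has the same properties. By Pólya's criterion, $w_m(|k|)$ is positive definite. Also $w_m(0)\le B^{-\gamma m}$, and

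$$k^{2\gamma}\sum_mw_m^2(k)\le1,\qquad k^{2\gamma}\sum_mw_m^2(k)\to1. \tag{8}$$

The inequality follows by telescoping. For the limit, fix $\eta>0$ and keep the terms with $B^m\ge\eta k$. For these, $k/P_m\to0$ uniformly, and for large $k$ the braces add up to at least $(k+\eta Bk)^{-2\gamma}$.

*Step 2: frequencies.* Define the positive definite sequences

$$\rho_m(k)=w_m(|k|)\operatorname{Re}\zeta_m(k),\qquad \zeta_m(k)=c_m\sum_{\xi\in S_m}e(k\xi),$$

with the following choices.

For Proposition 1, take $2^{1/(2\gamma)}<B<4$, which is possible because $\gamma>1/4$. Put $Q=2^m$, $P_m=Q^2+Q+1$ and $c_m=Q^{-1/2}$. By Singer's theorem [24], there is a set $\mathcal S_m$ of $Q+1$ residues modulo $P_m$ in which every nonzero residue occurs exactly once as a difference. Let $S_m=\xi_m+\mathcal S_m/P_m$, where the $\xi_m$ are independent and uniform on $\mathbb R/\mathbb Z$. Then $|\zeta_m(k)|=1$ for $0<k<P_m$, and $\rho_m(0)\le2(\sqrt2B^{-\gamma})^m$.

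For Proposition 2, take $B=2$, $P_m=m2^m$, $s_m=\lceil2^{2\gamma m}m^{-4}\rceil$ and $c_m=s_m^{-1/2}$. Let $S_m$ consist of $s_m$ uniform points, all points being independent. Then $\rho_m(0)\le m^{-2}+2^{-\gamma m}$.

In both cases, $\sum_m\rho_m(0)$ is finite and nonrandom. We take $\rho=\sum_m\rho_m/\sum_m\rho_m(0)$. Its spectral density is an integrable sum of nonnegative trigonometric polynomials, so $\rho(k)\to0$. We show that almost every choice of frequencies has the required properties.

*Step 3: moments.* For $k\ge1$, we can write

$$X_k=k^\gamma\sum_m\rho_m(k)=\sum_u\alpha_u(k)\cos[2\pi\{k\xi_u+\vartheta_u(k)\}].$$

Here the $\xi_u$ are independent and uniform, the amplitudes and phases are nonrandom, and the series converges absolutely. The amplitudes are $k^\gamma w_m(k)$ in the first construction. In the second they are $k^\gamma w_m(k)s_m^{-1/2}$, each repeated $s_m$ times. By (8),

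$$\mathrm EX_k^2\to\tfrac12,\qquad \mathrm EX_k^4=3(\mathrm EX_k^2)^2-\tfrac38\sum_u\alpha_u^4(k).$$

By (8) and Hoeffding's inequality, $\mathrm EX_k^8$ is bounded.

For $q\in\{2,4\}$, the variable $X_k^q$ is a combination of characters $e(k\sum_un_u\xi_u)$ with integers $|n_u|\le4$. Therefore $X_k^q$ and $X_{k'}^q$ are uncorrelated unless $k'/k$ is a ratio of two elements of $\{1,2,3,4\}$. It follows that $\operatorname{var}(\sum_{k\le M}X_k^q)=O(M)$.

Chebyshev's inequality and the Borel–Cantelli lemma show that $M^{-1}\sum_{k\le M}(X_k^q-\mathrm EX_k^q)\to0$ almost surely along the squares. The convergence extends to all $M$, because the $X_k^q$ are nonnegative with bounded means.

In the first construction, the amplitude with $B^m\le k<B^{m+1}$ is bounded below for large $k$. Hence (3) holds with $\mathcal K<3$. In addition,

$$\sum_m|\rho_m(k)|\le C'\sum_m\min(B^{m/2}k^{-\gamma-1/2},B^{-\gamma m})=O(k^{-\gamma}).$$

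In the second construction, $\max_u\alpha_u(k)\to0$, since $s_m\to\infty$ and each $w_m$ has bounded support. Hence (3) holds with $\mathcal K=3$.

*Step 4: variances.* Suppose that, for every set $J$ contained in $P_m$ consecutive integers and all complex $y_i$ of modulus one,

$$\frac1{|S_m|}\sum_{\xi\in S_m}\Big|\sum_{i\in J}y_ie(i\xi)\Big|^2\le\Gamma_m(|J|). \tag{9}$$

The sequence $w_m(|k|)$ is the Fourier transform of a positive measure of mass $w_m(0)$. Integrating (9) against this measure, with $y_i=e(i\omega)$, gives $\sum_{i,i'\in J}\rho_m(i-i')\le\rho_m(0)\Gamma_m(|J|)$.

Now let $|I|=N$. Cut $\mathbb Z$ into consecutive blocks of length $P_m$, and let $I_b$ be the part of $I$ in block $b$. Nonadjacent blocks are uncorrelated under $\rho_m$. Separating even and odd blocks gives

$$\sum_{i,i'\in I}\rho_m(i-i')\le2\rho_m(0)\sum_b\Gamma_m(|I_b|). \tag{10}$$

For Proposition 1, let $(\tau_\xi)$ be a complex unit vector. By the difference property,

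$$\sum_i\Big|\sum_{\xi\in S_m}\tau_\xi e(i\xi)\Big|^4\le2P_m,$$

where $i$ runs over any $P_m$ consecutive integers. By Hölder's inequality and duality, the left side of (9) is at most $(2P_m)^{1/2}|J|^{3/2}/(Q+1)\le\sqrt2|J|^{3/2}$. Summing (10) over $m$ gives $V(N)\le2\sqrt2N^{3/2}$.

For Proposition 2, we use the restricted isometry theorem of Rudelson and Vershynin [20], in the form of [10, Theorem 12.31]. There is an absolute constant $C_0$ such that, if $\xi_1,\dots,\xi_s$ are independent and uniform and $s\ge C_0q\log^4P$, then with probability at least $1-P^{-\log^3P}$,

$$\frac1s\sum_{u=1}^s\Big|\sum_{i=1}^Py_ie(i\xi_u)\Big|^2\le\frac32\sum_{i=1}^P|y_i|^2$$

for all $y\in\mathbb C^P$ with at most $q$ nonzero coordinates.

By the Borel–Cantelli lemma, this holds almost surely for all large $m$, with

$$q_m=\lfloor s_m/(C_0\log^4P_m)\rfloor\ge cP_m^{2\gamma}/\log^9P_m.$$

It then holds on every interval of length $P_m$, since a translation multiplies each inner sum by a number of modulus one. Splitting $J$ into $\lceil|J|/q_m\rceil$ pieces and using the Cauchy–Schwarz inequality gives (9) with $\Gamma_m(t)=\frac32t(1+t/q_m)$. The right side of (10) is then at most

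$$3\rho_m(0)N\{1+\min(N,P_m)/q_m\}\le C'\rho_m(0)N^{2-2\gamma}\log^9N,\qquad N\ge2.$$

The finitely many remaining components have finite range and contribute $O(N)$. Summing over $m$ completes the proof. $\square$

**Proof of Proposition 3.** By [21], there are signs $y_k=\pm1$ with $\sup_\omega|\sum_{k=1}^My_ke(k\omega)|=O(M^{1/2})$. Since $\gamma>1/2$, summation by parts shows that $\sum_ky_kk^{-\gamma}\cos(2\pi k\omega)$ converges uniformly. For small $c>0$, the function

$$1+2c\sum_{k\ge1}y_kk^{-\gamma}\cos(2\pi k\omega)$$

is a bounded positive spectral density. Its autocovariance satisfies (1), and $v(N)\asymp1/N$. This settles the case $\kappa=1$.

For $\kappa<1$, the sequence $(1+|k|)^{-\kappa}$ is an autocovariance by Pólya's criterion. It has $v(N)\asymp N^{-\kappa}$, by Lemma 1(iv) and by taking consecutive indices. If $\kappa=\gamma$, use this sequence. If $\gamma<\kappa<1$, average it with the previous autocovariance, which preserves (1). $\square$

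**Proof of Corollary 2.** Part (a) follows from Corollary 1, Theorem 2(b) and Lemma 1(iv). If $\gamma\le1/2$, then $\sum_k\rho^2(k)=\infty$, so $Nv(N)\to\infty$ by Theorem 2(a). Together with Corollary 1 and Proposition 3, this proves (b). $\square$

**Proof of Theorem 4.** Let $h=n^{-\gamma/(2p+2+\gamma)}$, so that $h^{2(p+1)}=(nh)^{-\gamma}$ and $N\sim nh/2$.

The moment matrix converges to the positive definite matrix $\int_0^1\mathbf u\mathbf u^\top$. Taylor's formula gives (2) at the design points, with $r_j(0)=D^jr(0)[\phi,\dots,\phi]$. This is all that the proof of Theorem 1(a) uses, so the upper bound follows from Lemma 1(iv).

For the lower bound, take $\omega_0$ from Theorem 3. Let $G$ be the restriction of $F(\omega_0+\cdot)$ to $J=[-1/(nh),1/(nh)]$. This measure is symmetric, and $G(J)\asymp h^{2(p+1)}$. Put $\psi(\omega)=(-\sqrt{-1}\,nh\omega)^j$ and

$$q(t)=G(J)^{-1/2}\int_Je(nt\omega)\psi(\omega)\,dG(\omega).$$

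The function $q$ is real, and $|q^{(\ell)}|\le C'h^{p+1-\ell}$ for $\ell\le p+1$. By Theorem 3, for a small fixed $\eta>0$, at least half of the mass of $G$ lies in $\{|\omega|\ge\eta/(nh)\}$. Therefore

$$q^{(j)}(0)=(2\pi/h)^jG(J)^{-1/2}\int_J(nh\omega)^{2j}dG(\omega)\ge ch^{p+1-j}.$$

Under the spectral isometry $\varepsilon_i\leftrightarrow e(i\,\cdot)$, the function $G(J)^{-1/2}(\overline\psi\,\mathbf 1_J)(\cdot-\omega_0)$ corresponds to a variable $Z$ in the closed linear span of the errors. This variable is real, because changing $\omega$ to $-\omega$ conjugates the function. It satisfies

$$\mathrm EZ^2\le1,\qquad \mathrm E(Z\varepsilon_i)=e(i\omega_0)q(i/n).$$

Let $\chi_0$ be a smooth function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. With $t=\langle y,\phi\rangle$, put

$$r(y)=c'[\chi_0(t)q(t)+\{1-\chi_0(t)\}e(\omega_0)q(t-2)].$$

For a small $c'\in(0,1]$ independent of $n$, this operator belongs to $\mathcal C_p$. It satisfies $r(x_i)=\mathrm E(c'Z\varepsilon_i)$ for both parities of $i$, and $D^jr(0)[\phi,\dots,\phi]=c'q^{(j)}(0)$. By Lemma 2, the minimax risk is at least $ch^{2(p+1-j)}$. $\square$
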